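\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\kl}{\mathsf{KL}}
\newcommand{\CMI}{\mathsf{CMI}}
\newcommand{\esi}{\trianglelefteq}
\newcommand{\etamax}{\eta_{\max}}
\newcommand{\prior}{\pi|\langle Z,Z'\rangle}
\newcommand{\hR}{\widehat{R}}
\DeclareMathOperator{\llog}{llog}

\title{Conditional PAC-Bayes from a Ratio and a Geometric Series:\\ A short proof of the fast rate bound}
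\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the fast rate conditional PAC-Bayesian bound of \citet{GSZ21}. Their symmetrization lemma is replaced by the observation that $(1+2v)/(1+u+v)$ averages to one when $u$ and $v$ are exchanged. Their optimization of a data-dependent learning rate is replaced by one pointwise inequality and a geometric series. The proof covers the whole theorem: the exponential moment form, all Bernstein exponents, all almost exchangeable priors and the stated constants. It also removes the $\log\log n$ term and enlarges the range of exponential moments for which the bound holds.
\end{abstract}

\section{Extended Introduction}\label{sec:intro}
We begin with the setting and the exact statement of the theorem of \citet{GSZ21}, henceforth GSZ. We then describe the two difficulties in proving it, explain how we handle each, and review earlier work. Section~\ref{sec:prelim} lists the textbook facts we need. Section~\ref{sec:main} contains the entire proof; no part of it is deferred to the appendix.

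\paragraph{Setting}
Let $\cF$ be a set of hypotheses, $\cD$ a distribution on a space $\cZ$ of examples, and $\ell:\cF\times\cZ\to[0,1]$ a loss. The training sample $Z=(Z_1,\dots,Z_n)$ and the ghost sample $Z'=(Z'_1,\dots,Z'_n)$ are independent, each with law $\cD^n$. (GSZ call them $\tilde Z_{\bf 0}$ and $\tilde Z_{\bf 1}$.) An algorithm $A$ maps $Z$ to a distribution $A|Z$ on $\cF$. A distribution $F$ on $\cF$ has true and empirical loss
\[
L(F;\cD)=\E_{f\sim F}\E_{z\sim\cD}[\ell(f;z)],\qquad
L(F;Z)=\E_{f\sim F}\Big[\frac1n\sum_{i=1}^n\ell(f;Z_i)\Big].
\]
We identify a hypothesis with the point mass on it. Given a minimizer $f^*\in\cF$ of the true loss, the excess loss of $f$ is $r_f(z)=\ell(f;z)-\ell(f^*;z)$. The true and empirical excess risks of $F$ are $R(F;\cD)=L(F;\cD)-L(f^*;\cD)$ and $R(F;Z)=L(F;Z)-L(f^*;Z)$.

\paragraph{The Fast Rate Conditional Bound}
The statement involves three notions.

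\begin{definition}[Exponential Stochastic Inequality (ESI); \citealp{KGE16,GM20}]
For $\eta>0$, the notation $X\esi_\eta Y$ means $\E[e^{\eta(X-Y)}]\le1$.
\end{definition}

\begin{definition}[Bernstein Condition]
For $B\ge1$ and $\beta\in[0,1]$, the $(B,\beta)$-Bernstein condition requires that $\E_{z\sim\cD}[r_f(z)^2]\le B\,R(f;\cD)^\beta$ for every $f\in\cF$, where $0^0=1$.
\end{definition}

\begin{definition}[Almost Exchangeable Prior; \citealp{Audibert04}]
A distribution $\pi|\langle z,z'\rangle$ on $\cF$, depending on $z,z'\in\cZ^n$, is an almost exchangeable prior if, for every $i$, exchanging $z_i$ with $z'_i$ leaves it unchanged.
\end{definition}

The complexity of $A$ relative to such a prior is the following function of the training sample:
\begin{equation}\label{eq:K}
K=K(Z)=\E_{Z'}\big[\kl\big(A|Z\;\big\|\;\prior\big)\big]\in[0,\infty].
\end{equation}

\begin{theorem}[GSZ, Theorem 1]\label{th:gsz}
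Assume the $(B,\beta^*)$-Bernstein condition. Let $A$ be any algorithm and $\pi$ any almost exchangeable prior. Put $\etamax=\frac14\wedge\frac1{2BC_{1/4}}$ with $C_{1/4}=3.6064$, and $\llog n=\log(\lceil\log_2\sqrt n\,\rceil+2)$. For every $\beta\in[0,\beta^*]$ and $0<\eta\le\sqrt n\,\etamax/24$,
\begin{equation}\label{eq:gsz}
L(A|Z;\cD)-L(A|Z;Z)\;\esi_\eta\;(1\wedge2\beta)\,R(A|Z;Z)
+8\left(\frac{K+\llog n}{n\etamax}\right)^{\frac1{2-\beta}}_{[**]}+\frac{6\eta}n,
\end{equation}
where $\wedge$ is the minimum and $a^b_{[**]}=\max\{a^b,a\}$.
\end{theorem}

\paragraph{Two Difficulties in the Proof}
The first difficulty is symmetrization. The usual bound $\cosh x\le e^{x^2/2}$ produces squared excess losses on both samples. The Bernstein condition directly controls only those on the ghost sample, because the learned hypothesis depends on the training sample. GSZ remove the training squares in their main technical lemma. Its proof chains the $\cosh$ bound with the un-expected Bernstein inequality \citep{FGL15,MGG19} and optimizes an auxiliary parameter.

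The second difficulty is that the best learning rate depends on $K$, which is random. GSZ invoke a proposition on ESIs with a random parameter, introduce a geometric grid, and compare the best grid point with the continuous optimum. The size of the grid accounts for the term $\llog n$.

\paragraph{Resolving Both Difficulties}
For the first, we start from a quantity whose average under an exchange is exactly one. If $|u|,|v|\le1/4$, then
\begin{equation}\label{eq:idea}
\frac12\left(\frac{1+2v}{1+u+v}+\frac{1+2u}{1+u+v}\right)=1
\qquad\text{and}\qquad
\log\frac{1+2v}{1+u+v}\ge v-u-4v^2 .
\end{equation}
Here $u$ stands for a scaled excess loss on a training example and $v$ for that on its ghost. The variable $u$ occurs only in the denominator of the ratio, where the linear bound $\log(1+x)\le x$ applies. So the training squares never arise.

For the second, we attach a learning rate to each integer $k$, regarded as a guess for $K$, and give that guess weight $e^{-k}$. The correct guess then costs an extra $k\le K+1$. This is of the same order as the complexity already in the bound, so only the leading constant is affected, and the weights sum to a constant independent of $n$. The outcome (Theorem~\ref{th:main}) is that the last two terms of \eqref{eq:gsz} can be replaced by
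\[
6\left(\frac{8B(K+1)}n\right)^{\frac1{2-\beta}}+\frac\eta{4n},
\qquad\text{for all }\;0<\eta\le\frac14\left(\frac n{8B}\right)^{\frac1{2-\beta}}.
\]

\subsection{Related Work; Other Routes to Fast Rates}
Priors that depend symmetrically on a training sample and a ghost sample go back to \citet{Audibert04} and \citet{Catoni07}. \citet{SZ20} introduced the conditional mutual information (CMI) of an algorithm, and \citet{HD20} derived conditional PAC-Bayesian bounds from an exponential inequality.

The closest work is GSZ itself, and we keep its outline: symmetrize the excess loss, change measure, average over the ghost sample, linearize the Bernstein condition (a device found in \citealp{KGE16}), and treat the loss of $f^*$ by Hoeffding's lemma. The insight that only ghost squares should remain is also theirs.

Among later results, \citet{FF26} give a short derivation of a Bernstein-type CMI bound, valid also for sequential problems, from a one-coordinate identity of \citet{WM23}. That bound is in expectation and its variance condition corresponds to $\beta=1$. It does not provide the exponential moment or the sample-dependent complexity in \eqref{eq:gsz}. We know of no earlier proof of the full Theorem~\ref{th:gsz} other than the original.

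\paragraph{Origins of the Ingredients}
Dividing a positive statistic by its average over a group of symmetries is a standard way to construct an e-value; see \citet{Koning23}. For a single exchange it gives the ratio $2w'/(w+w')$, which also underlies the two-sample case of the InfoNCE bound on mutual information \citep{OLV18}. The ratio in \eqref{eq:idea} has $w=1+2u$ and $w'=1+2v$. The estimate $\log(1+x)\ge x-x^2$ is familiar from second-order regret bounds \citep{CMS07}, and a version of it lies behind the un-expected Bernstein inequality.

Choosing a learning rate separately for each range of values of the $\kl$ term is the event-space discretization of \citet{RTS24}, who use it for bounds in probability. We use it with geometric weights and at the level of exponential moments. The way we handle the positive part of an exponent is as in \citet[Proposition 5]{GPM23}.

\paragraph{The Core of Our Contribution}
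The new step is to take the weights in the ratio \emph{affine} in the excess loss, which reduces the main lemma of GSZ to \eqref{eq:idea}. The second simplification is the pointwise bound \eqref{eq:pointwise} below. With these two, the proof needs no $\cosh$ bound, no un-expected Bernstein inequality and no theory of ESIs with a random parameter, and it solves no optimization problem.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Additional Notation}
We abbreviate three functions of $Z$:
\[
R=R(A|Z;\cD)\in[0,1],\qquad \hR=R(A|Z;Z)\in[-1,1],\qquad V=\E_{f\sim A|Z}\E_{z\sim\cD}[r_f(z)^2].
\]
As is implicit in Theorem~\ref{th:gsz}, the loss and the divergence in \eqref{eq:K} are measurable, and $A$ and $\pi$ are probability kernels. We set $e^{-\infty}=0$. Appendix~\ref{app:glossary} collects the symbols.

\subsection{KL Divergence and Logarithms}
\begin{proposition}[Donsker--Varadhan inequality]\label{prop:dv}
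For distributions $P,Q$ and bounded measurable $h$,
\[
\exp\big(\E_P[h]-\kl(P\|Q)\big)\le\E_Q[e^h].
\]
\end{proposition}
\begin{proof}
We may assume the divergence is finite. With $p=dP/dQ$, Jensen's inequality gives
$\exp\E_P[h-\log p]\le\E_P[e^h/p]\le\E_Q[e^h]$.
\end{proof}

We also use
\begin{equation}\label{eq:log}
x-x^2\le\log(1+x)\le x\qquad(x\ge-1/2).
\end{equation}
The upper bound is concavity. For the lower bound, $\log(1+x)-x+x^2$ vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-1/2$.

\subsection{ESI Calculus}
By Jensen's inequality, an ESI remains true when its parameter $\eta$ is decreased. By Markov's inequality, $X\esi_\eta Y$ implies that $X\le Y+\log(1/\delta)/\eta$ with probability at least $1-\delta$.

Hoeffding's lemma \citep{Hoeffding63} states that $\E[e^{s(\E X-X)}]\le e^{s^2/8}$ for a random variable $X\in[0,1]$ and real $s$. By independence of the examples, $H=L(f^*;\cD)-L(f^*;Z)$ therefore satisfies
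\begin{equation}\label{eq:hoeffding}
\E[e^{sH}]\le e^{s^2/(8n)}.
\end{equation}

\subsection{Bernstein Condition}
Since $R(f;\cD)\in[0,1]$, the $(B,\beta^*)$-Bernstein condition implies the $(B,\beta)$-condition for every $\beta\in[0,\beta^*]$. The weighted arithmetic--geometric mean inequality gives $t^{1-\beta}x^\beta\le\beta x+(1-\beta)t\le \beta x+t$ for $x\ge0$ and $t>0$. Taking $x=R(f;\cD)$ and averaging over $f\sim A|Z$, we get
\begin{equation}\label{eq:bernstein}
t^{1-\beta}\,V\le B\,(\beta R+t)\qquad(t>0).
\end{equation}

\section{Main Development}\label{sec:main}
\begin{lemma}[Main lemma]\label{lem:main}
For every algorithm $A$, every almost exchangeable prior $\pi$ and every $0<\lambda\le1/4$,
\[
\E_Z\Big[\exp\big(n\lambda\,(R-\hR-4\lambda V)-K\big)\Big]\le1 .
\]
\end{lemma}
\begin{proof}
For $f\in\cF$, put $u_i=\lambda r_f(Z_i)$ and $v_i=\lambda r_f(Z'_i)$. These lie in $[-1/4,1/4]$, so
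\[
W_f=\prod_{i=1}^n\frac{1+2v_i}{1+u_i+v_i}
\]
is positive and has bounded logarithm. Exchanging $Z_i$ with $Z'_i$ affects only the $i$-th factor, and the two values of that factor average to $1$. Hence the average of $W_f$ over all $2^n$ patterns of exchanges is $1$. The exchanges preserve both the prior and the law of $(Z,Z')$, so
\begin{equation}\label{eq:one}
\E_Z\E_{Z'}\E_{f\sim\prior}[W_f]=1 .
\end{equation}
By \eqref{eq:log},
\[
\log W_f\ge\sum_{i=1}^n\big((2v_i-4v_i^2)-(u_i+v_i)\big)=\sum_{i=1}^n(v_i-u_i-4v_i^2).
\]
Fix $Z$. Since $A|Z$ does not depend on $Z'$, the mean of the last sum over $Z'$ and $f\sim A|Z$ is $n\lambda(R-\hR-4\lambda V)$. Therefore
\begin{align*}
\exp\big(n\lambda(R-\hR-4\lambda V)-K\big)
&\le\exp\E_{Z'}\Big[\E_{f\sim A|Z}[\log W_f]-\kl\big(A|Z\,\big\|\,\prior\big)\Big]\\
&\le\E_{Z'}\E_{f\sim\prior}[W_f],
\end{align*}
where the second line uses Jensen's inequality in $Z'$ and then Proposition~\ref{prop:dv}. Take the expectation over $Z$ and apply \eqref{eq:one}.
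\end{proof}

The lemma leads to the following sharper form of Theorem~\ref{th:gsz}.

\begin{theorem}\label{th:main}
Assume the $(B,\beta^*)$-Bernstein condition. Let $A$ be any algorithm, $\pi$ any almost exchangeable prior and $\beta\in[0,\beta^*]$. Put
\[
\alpha=1\wedge2\beta,\qquad\gamma=\frac1{2-\beta},\qquad N=\frac n{8B},\qquad T=\left(\frac{K+1}N\right)^\gamma .
\]
Then for every $0<\eta\le N^\gamma/4$,
\begin{equation}\label{eq:main}
L(A|Z;\cD)-L(A|Z;Z)\;\esi_\eta\;\alpha\hR+6T+\frac\eta{4n}.
\end{equation}
\end{theorem}

Before proving it, we check that it contains the GSZ bound with its constants.

\begin{proof}[Proof of Theorem~\ref{th:gsz} from Theorem~\ref{th:main}]
Since $B\ge1$, we have $1/\etamax=7.2128\,B\ge6B$. Since $\gamma\in[1/2,1]$,
\[
N^\gamma/4\ge\sqrt n/(32B)\ge\sqrt n\,\etamax/24,
\]
so every $\eta$ allowed in Theorem~\ref{th:gsz} is allowed in Theorem~\ref{th:main}. Let $a=(K+\llog n)/(n\etamax)$. If $n\ge2$, then $\llog n\ge\log3>1$. Thus $(K+1)/N\le\frac43a$ and $6T\le8a^\gamma$, and \eqref{eq:main} implies \eqref{eq:gsz}. If $n=1$, then $a\ge6\log2>1$, and \eqref{eq:gsz} holds pointwise because $L(A|Z;\cD)-L(A|Z;Z)-\alpha\hR\le2$.
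\end{proof}

The in-probability bound of GSZ (their Corollary 1) follows by Markov's inequality. Their in-expectation and CMI bounds (Corollaries 2 and 3) are implied by the next statement, which is derived in Appendix~\ref{app:proofs} from Step 1 below.

\begin{corollary}\label{cor:mean}
In the setting of Theorem~\ref{th:main},
\[
\E\big[L(A|Z;\cD)-L(A|Z;Z)\big]\le\alpha\,\E[\hR]+3\left(\frac{8B\,\E[K]}n\right)^\gamma .
\]
For a suitable prior, $\E[K]$ equals the conditional mutual information $\CMI_\cD(A)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $G=R/(1+\alpha)-\hR$. Then $G\le2$ and
\begin{equation}\label{eq:split}
L(A|Z;\cD)-L(A|Z;Z)-\alpha\hR=(1+\alpha)G+H .
\end{equation}
For real $k>0$, define
\[
t_k=(k/N)^\gamma,\qquad M_k=\exp\Big(k\Big(\frac G{t_k}-\frac12\Big)-K\Big).
\]

\emph{Step 1: $\E[M_k]\le1$ for $0<k\le N$.}
Take $\lambda=t_k^{1-\beta}/(8B)$. Then $\lambda\le1/8$ and $n\lambda=Nt_k^{1-\beta}=k/t_k$. By \eqref{eq:bernstein},
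\[
R-\hR-4\lambda V\;\ge\;\Big(1-\frac\beta2\Big)R-\hR-\frac{t_k}2\;\ge\;G-\frac{t_k}2,
\]
where the last step uses $R\ge0$ and $(1-\beta/2)(1+\alpha)\ge(1-\beta/2)(1+\beta)\ge1$. Now apply Lemma~\ref{lem:main}.

\medskip
\emph{Step 2: $G\esi_{N^\gamma}3T$.}
We claim that for every value of $Z$,
\begin{equation}\label{eq:pointwise}
\exp\Big(\frac{G-\frac52T}{t_1}\Big)\le1+\sum_{k=1}^{\lfloor N\rfloor}e^{-k}M_k .
\end{equation}
This is clear if $G\le\frac52T$, which includes the case $K=\infty$. Otherwise $T<1$, because $G\le2$. The integer $k=\lfloor K\rfloor+1$ then satisfies $K\le k\le K+1<N$. Moreover $t_k\le T$ and $t_k=k^\gamma t_1\le kt_1$. As $G-\frac52T$ is positive, it follows that
\[
\frac{G-\frac52T}{t_1}\;\le\;\frac k{t_k}\Big(G-\frac52t_k\Big)\;=\;\log M_k+K-2k\;\le\;\log M_k-k .
\]
This proves \eqref{eq:pointwise}. Using $T\ge t_1$, then \eqref{eq:pointwise} and Step 1, we obtain
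\[
\E\Big[\exp\Big(\frac{G-3T}{t_1}\Big)\Big]\le e^{-1/2}\sum_{k=0}^\infty e^{-k}=\frac1{2\sinh(1/2)}\le1 .
\]
Since $1/t_1=N^\gamma$, this is the required ESI.

\medskip
\emph{Step 3: the loss of $f^*$.}
We have $2\eta(1+\alpha)\le4\eta\le N^\gamma$. The Cauchy--Schwarz inequality, Step 2 and \eqref{eq:hoeffding} give
\[
\E\big[e^{\eta((1+\alpha)(G-3T)+H)}\big]
\le\E\big[e^{2\eta(1+\alpha)(G-3T)}\big]^{1/2}\,\E\big[e^{2\eta H}\big]^{1/2}
\le e^{\eta^2/(4n)} .
\]
By \eqref{eq:split} and $3(1+\alpha)\le6$, this implies \eqref{eq:main}.
\end{proof}

\subsection{Applications}
The applications of Theorem~\ref{th:gsz} to VC classes and compression schemes consist of upper bounds on $K$, so they can be used with Theorem~\ref{th:main} as they stand. Step 2 also gives an excess risk bound. Multiplying it by $1+\alpha\le2$ yields
\begin{equation}\label{eq:excess}
R\;\esi_{N^\gamma/2}\;(1+\alpha)\hR+6T .
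\end{equation}

\begin{example}[VC classes]
We use the consistent tie-breaking of \citet{SZ20} and GSZ. Let $\ell$ be the $0/1$ loss and let $\cF=\{f_1,f_2,\dots\}$ have VC dimension $d$, with $1\le d\le2n$. (Countability serves only to ensure measurability.) Let $A$ return the empirical risk minimizer of least index. For each labelling that $\cF$ induces on the $2n$ inputs in $(Z,Z')$, keep the hypothesis of least index that induces it, and let $\prior$ be uniform on the hypotheses kept.

This prior is almost exchangeable and its support contains the output of $A$. By the Sauer--Shelah lemma there are at most $(2en/d)^d$ labellings, so $K\le d\log(2en/d)$. Also $\hR\le0$. Under the $(B,1)$-Bernstein condition, \eqref{eq:excess} thus recovers the classical fast rate: with probability at least $1-\delta$,
\[
R(A|Z;\cD)\le\frac{48B\,\big(d\log(2en/d)+1\big)+16B\log(1/\delta)}n .
\]
\end{example}

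\section{Conclusion and Future Work}
The fast rate conditional PAC-Bayesian bound follows from an exact symmetry identity, a change of measure and a geometric series, and it holds without the $\log\log n$ term. We chose the constants for ease of checking and have not optimized them. The identity \eqref{eq:one} remains true if $1+2\lambda r_f$ is replaced by any positive weight function. Other weights may be useful for the two questions raised by GSZ, on fully empirical bounds and on unbounded losses, which we do not address here.

\appendix
\section{Glossary}\label{app:glossary}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$Z$, $Z'$ & Training sample and ghost sample\\
$r_f$ & Excess loss $\ell(f;\cdot)-\ell(f^*;\cdot)$\\
$R$, $\hR$ & True and empirical excess risk of $A|Z$\\
$V$ & Second moment of the excess loss of $f\sim A|Z$ on a fresh example\\
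$K$ & $\kl$ divergence of posterior from prior, averaged over $Z'$\\
$\alpha$, $\gamma$, $N$ & $1\wedge2\beta$, \ $1/(2-\beta)$, \ $n/(8B)$\\
$t_k$, $T$ & $(k/N)^\gamma$ and its value at $k=K+1$\\
$G$, $H$ & $R/(1+\alpha)-\hR$ \ and \ $L(f^*;\cD)-L(f^*;Z)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted Proofs and Complements}\label{app:proofs}
Nothing in this appendix is used in the proofs of Theorems~\ref{th:gsz} and~\ref{th:main}.

\subsection{Proof of Corollary~\ref{cor:mean}}
The left side of \eqref{eq:split} is at most $2$, so we may assume $\E[K]<N$. For real $k\in(\E[K],N]$, Step 1 and Jensen's inequality give $k(\E[G]/t_k-\frac12)\le\E[K]\le k$. Hence $(1+\alpha)\E[G]\le3t_k$. Let $k\downarrow\E[K]$ and use \eqref{eq:split} with $\E[H]=0$.

For the last assertion we follow GSZ. For $s\in\{0,1\}^n$, let $Z^s$ be the sample whose $i$-th entry is $Z_i$ if $s_i=0$ and $Z'_i$ otherwise. By definition, $\CMI_\cD(A)=I(f;S\mid Z,Z')$, where $S$ is uniform on $\{0,1\}^n$ and independent of the samples, and $f\sim A|Z^S$. The prior $\prior=2^{-n}\sum_sA|Z^s$ is almost exchangeable, and it is the conditional law of $f$ given $(Z,Z')$. Thus
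\[
\CMI_\cD(A)=\E_{Z,Z',S}\big[\kl\big(A|Z^S\,\big\|\,\prior\big)\big]=\E[K],
\]
where the second equality holds because exchanges preserve the prior and the law of $(Z,Z')$. \qed

\subsection{The Main Technical Lemma of GSZ}
The ratio in \eqref{eq:idea} also yields Lemma 1 of GSZ, with a smaller constant at $\eta=1/4$. Let $|r_0|,|r_1|\le1$, let $S$ be a fair bit and $\bar S=1-S$. For $0<\eta<1/2$, put $c_\eta=(-\log(1-2\eta)-2\eta)/\eta^2$. The function
\[
\frac{x-\log(1+x)}{x^2}=\int_0^1\frac{s\,ds}{1+sx}
\]
is decreasing on $(-1,\infty)$. Hence $\log(1+2v)\ge2v-c_\eta v^2$ for $v\ge-\eta$, and so
\[
\exp\big(\eta(r_{\bar S}-r_S)-c_\eta\eta^2r_{\bar S}^2\big)\le\frac{1+2\eta r_{\bar S}}{1+\eta r_0+\eta r_1}.
\]
The right side has mean $1$, which gives $r_{\bar S}-r_S\esi_\eta\eta\,c_\eta\,r_{\bar S}^2$. The constant $c_\eta$ is increasing in $\eta$, tends to $2$ as $\eta\downarrow0$, and satisfies $c_{1/4}=16\log2-8<3.1<C_{1/4}$.

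\subsection{The Constant Term in Step 2}
The summand $1$ in \eqref{eq:pointwise} has no counterpart in the original argument. There, Proposition 4 asserts that if $Y_\eta\esi_\eta0$ for all $\eta$ in a countable set bounded below by $\eta_0>0$, and $p$ is a probability mass function on that set, then $Y_{\hat\eta}\esi_{\eta_0}-\log p(\hat\eta)/\hat\eta$ for any data-dependent $\hat\eta$.

As printed, that assertion needs an additive correction. Let $p$ be uniform on $\{1,2\}$, let $\eta_0=1$, and let $E$ be an event of probability $1/10$. Set $Y_2=0$, and set $(Y_1,\hat\eta)=(\log9,1)$ on $E$ and $(Y_1,\hat\eta)=(-\log9,2)$ off $E$. Then $\E[e^{Y_1}]=\E[e^{2Y_2}]=1$, but
\[
\E\big[\exp\big(Y_{\hat\eta}+\log p(\hat\eta)/\hat\eta\big)\big]=\frac9{20}+\frac9{10\sqrt2}>1 .
\]
Corrections for random parameters are studied by \citet[Section 5]{GPM23}. The proof in Section~\ref{sec:main} does not use the proposition, and it shows that Theorem~\ref{th:gsz} holds exactly as GSZ state it.

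\end{document}
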